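# Convergence and undecidability of the general modulus-based multi-splitting method with two diagonal scalings for linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The conditions stated for the general modulus-based synchronous multi-splitting (GMSM) method allow different inequalities to be verified with different diagonal scalings. We ask what the iteration can do under this freedom. For the Jacobi splitting $A=D-B$ of an $H_+$-matrix and a positive diagonal parameter $\Omega$, the condition becomes $\rho(\Omega^{-1}|B|)<1$. We show that this is the exact condition for all linear pieces of the iteration to be stable for all sign patterns of $B$. If $A$ is symmetric positive definite and $\Omega\le 3D$, the iteration converges for all right-hand sides and initial vectors if and only if $\Omega+B$ is positive definite. For nonsymmetric $M$-matrices it can cycle, however small $\rho(D^{-1}|B|)$ and $\rho(\Omega^{-1}|B|)$ are. For $H_+$-matrices of arbitrary order and sign pattern that satisfy the condition, convergence from every initial vector is undecidable, even if $\Omega$ is within a factor $1+\varepsilon$ of $D$. It is also undecidable for the GMSM method with two $H$-splittings of a triangular matrix.

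**Keywords**—linear complementarity problem; modulus-based method; multi-splitting; convergence; undecidability

## I. INTRODUCTION

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in R^n$ with

$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0. \tag{1}$$

Contact problems, obstacle problems and equilibrium models all lead to (1) (see [2]). Bai [3] introduced the modulus-based matrix splitting methods, and Bai and Zhang [4] parallelized them with the multi-splittings of [5]. Zhang and Ren [6] and Li [7] extended the convergence theory to $H$-splittings, and Li also enlarged the parameter domain. A recent survey is [8]. Xue and Wang [1] combined [4] and [7] into the GMSM method.

The content of these theorems is already visible for the Jacobi splitting $A=D-B$, where $D$ is the positive diagonal part of $A$. For a positive diagonal parameter matrix $\Omega$, put

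$$\varrho_D=\rho(D^{-1}|B|),\qquad \varrho_\Omega=\rho(\Omega^{-1}|B|),\qquad \varrho_{\min}=\rho(\min(\Omega,D)^{-1}|B|).$$

The inequality $\varrho_D<1$ says that $A$ is an $H_+$-matrix. The condition of [7] requires one vector $v>0$ with both $|B|v<Dv$ and $|B|v<\Omega v$, that is, $\varrho_{\min}<1$. The iteration is then a contraction in a weighted maximum norm. We know no weaker published condition for general $A$ and $\Omega$.

Corollary 3.3 of [1] claims more for $M$-matrices. It allows the two inequalities to hold with different vectors, so it requires only $\varrho_D<1$ and $\varrho_\Omega<1$. Likewise, Theorem 3.1 of [1] gives each processor its own scaling. The proof in [1] covers neither claim, because estimates in different norms cannot be combined as they are there. In this paper we determine what can happen when the scalings differ. The first four results concern the Jacobi splitting.

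1. For $H_+$-matrices, $\varrho_\Omega<1$ is the exact condition, over all sign patterns of $B$, for stability of all linear pieces and for the absence of 2-cycles (Theorem 3.1).
2. For symmetric positive definite $A$ and $\Omega\le3D$, global convergence for all $q$ is equivalent to positive definiteness of $\Omega+B$ (Theorem 3.2).
3. For $M$-matrices, periodic orbits occur with $\varrho_D,\varrho_\Omega<\varepsilon$ and $\varrho_{\min}<1+\varepsilon$ (Theorem 3.3). Thus Corollary 3.3 of [1] is false.
4. For $H_+$-matrices with $\varrho_\Omega<1$ and $\varrho_{\min}<1+\varepsilon$, global convergence is undecidable (Theorem 3.4). Thus undecidability begins immediately beyond the known convergence domain.
5. Global convergence is also undecidable under the hypotheses of Theorem 3.1 of [1], with two processors (Theorem 3.5).

Several ideas come from earlier work. Theorem 3.1 uses Kingman's convexity argument [9]. Theorem 3.2 is an analogue of Mangasarian's condition for projected relaxation [10], and its Lyapunov function adapts the two-step energy of [11]. Stable linear pieces are known not to imply global stability for other piecewise linear systems [12, 13].

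The closest work to Theorem 3.4 is that of Blondel, Bournez, Koiran and Tsitsiklis [14], who proved that global convergence of saturated linear systems is undecidable; see [15, 16] for recent related results. Like [14], we use Hooper's theorem [17] and a tape encoding of the kind in [18]. The theorem of [14] does not restrict the size of the weights, and for $\Omega=D$ the $H_+$ condition makes the iteration a contraction. The new ingredient here is a network that transmits pulses exactly while its weight, as measured by both $\varrho_D$ and $\varrho_\Omega$, is exponentially small (Lemma 3.3).

Section II fixes the notation and recalls the method. Section III contains the results and their proofs, and Section IV lists what remains open.

## II. PRELIMINARIES

Inequalities, moduli and minima are taken entrywise. We write $x_+=\max(x,0)$, $x_-=(-x)_+$ and $e=(1,\dots,1)^T$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. All $M$-matrices are nonsingular.

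**Definition 2.1** A matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix. A solution of (1) is strictly complementary if $z+r>0$.

**Lemma 2.1** ([2, 19])

(1) A matrix $J\ge0$ has a nonnegative eigenvector for $\rho(J)$. Moreover, $\rho(J)<1$ if and only if $I-J$ is an $M$-matrix, and if and only if $Jv<v$ for some $v>0$.

(2) A $Z$-matrix is an $M$-matrix if and only if it is a $P$-matrix, and if and only if its eigenvalues have positive real parts. Every $H_+$-matrix is a $P$-matrix. A symmetric matrix is a $P$-matrix if and only if it is positive definite.

(3) A matrix $C$ fails to be a $P$-matrix if and only if some $\xi\ne0$ satisfies $\xi_i(C\xi)_i\le0$ for all $i$.

(4) If $A$ is a $P$-matrix, then (1) has a unique solution $z^*$.

**Lemma 2.2** (Hooper [17]) It is undecidable whether a given Turing machine has an *immortal configuration*, that is, a state and an arbitrary two-way infinite tape from which it never halts.

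The next lemma holds because $\xi\mapsto\theta|\xi|$ is a contraction.

**Lemma 2.3** Let $|\theta|<1$ and consider $\xi(m+1)=\theta|\xi(m)|+s(m)$. If $(s(m))_{m\ge0}$ is bounded, or convergent, then so is every solution. If $(s(m))_{m\in\mathbb Z}$ is bounded, there is exactly one bounded solution on $\mathbb Z$, and it is constant when $s$ is constant.

Let $\Omega_1=\mathrm{diag}(\omega_i)$ and $\Omega_2=\mathrm{diag}(\omega_i')$ be positive. Let $A\Omega_1=M_k-N_k$ for $k=1,\dots,l$, and let $E_k\ge0$ be diagonal with $\sum_kE_k=I$.

**Method 2.1. The GMSM method** ([1])

*Step 1.* Choose $x^{(0)}\in R^n$ and put $m=0$.

*Step 2.* For each $k$, solve $(\Omega_2+M_k)x^{(m,k)}=N_kx^{(m)}+(\Omega_2-A\Omega_1)|x^{(m)}|-q$.

*Step 3.* Put $x^{(m+1)}=\sum_kE_kx^{(m,k)}$ and $z^{(m+1)}=\Omega_1(|x^{(m+1)}|+x^{(m+1)})$. Increase $m$ and repeat from Step 2.

The method *converges globally* if $z^{(m)}\to z^*$ for every $x^{(0)}\in R^n$.

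In the Jacobi case all $M_k$ equal $D\Omega_1$. Put $\Omega=\Omega_2\Omega_1^{-1}$ and rename $\Omega_1x$ as $x$. The method becomes

$$x^{(m+1)}=\Theta|x^{(m)}|+Wx^{(m)}_++b,\qquad z^{(m)}=2x^{(m)}_+, \tag{2}$$

where

$$\Theta=\mathrm{diag}(\theta_i)=(\Omega+D)^{-1}(\Omega-D),\quad W=2(\Omega+D)^{-1}B,\quad b=-(\Omega+D)^{-1}q .$$

Conversely, every recursion (2) with $|\theta_i|<1$ and $w_{ii}=0$ arises in this way, from $D=I-\Theta$, $\Omega=I+\Theta$, $B=W$ and $q=-2b$. In these terms,

$$\varrho_D=\rho((I-\Theta)^{-1}|W|),\quad \varrho_\Omega=\rho((I+\Theta)^{-1}|W|),\quad \varrho_{\min}=\rho((I-|\Theta|)^{-1}|W|). \tag{3}$$

If $A$ is a $P$-matrix, the only fixed point of (2) is $x^*=\frac12(z^*-\Omega^{-1}r^*)$. The solution is strictly complementary exactly when $x^*$ has no zero component. By Lemma 2.3, $z^{(m)}$ converges if and only if $x^{(m)}$ does.

**Lemma 2.4** If $\varrho_D<1$ and $\varrho_\Omega<1$, then, up to positive diagonal changes of variables, (2) is the Jacobi case of Method 2.1 for a strictly diagonally dominant matrix $\tilde A$ with

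$$\omega_i'>\sum_{j\ne i}|\tilde a_{ij}|\omega_j\quad\text{for all } i .$$

If $B\ge0$, then $\tilde A$ is an $M$-matrix, and all hypotheses of [1, Corollary 3.3] hold.

*Proof.* Let $U=\mathrm{diag}((D-|B|)^{-1}e)$ and $V=\mathrm{diag}((\Omega-|B|)^{-1}e)$. Take $\tilde A=AU$, $\Omega_1=U^{-1}V$ and $\Omega_2=\Omega V$. The required inequalities are $|B|Ue<DUe$ and $|B|Ve<\Omega Ve$, and the iterates are $V^{-1}x^{(m)}$ and $U^{-1}z^{(m)}$. ∎

## III. MAIN RESULTS

### A. Linear pieces and 2-cycles

**Lemma 3.1** Iteration (2) has an orbit of minimal period 2 for some $q$ if and only if $\Omega+B$ is not a $P$-matrix.

*Proof.* Let $\Phi(x)=\Theta|x|+Wx_+$. Two points $x\ne x'$ form a 2-cycle for some $b$ exactly when $x+\Phi(x)=x'+\Phi(x')$. We have

$$x+\Phi(x)=2(\Omega+D)^{-1}\big[(\Omega+B)x_+-Dx_-\big].$$

Given a 2-cycle, put $\xi=x_+-x'_+$ and $\eta=x_--x'_-$. Then $(\Omega+B)\xi=D\eta$, $\xi_i\eta_i\le0$ and $\xi\ne0$, so Lemma 2.1(3) applies. Conversely, take $\xi$ from that lemma and put $\eta=D^{-1}(\Omega+B)\xi$. Then $x=\xi_+-\eta_+$ and $x'=\xi_--\eta_-$ are distinct and have the same image under $I+\Phi$. ∎

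**Theorem 3.1** Let $A=D-B$ be an $H_+$-matrix. The following are equivalent.

(1) $\varrho_\Omega<1$.

(2) For every real $B'$ with $|B'|=|B|$, all $2^n$ linear pieces of the Jacobi iteration for $D-B'$ have spectral radius less than 1.

(3) For every such $B'$ and every $q$, that iteration has no orbit of minimal period 2.

In particular, $\varrho_\Omega<1$ implies local convergence to every strictly complementary solution.

*Proof.* Assume (1). The pieces are $\Theta S+\frac12W'(I+S)$, where $|W'|=|W|$ and $S$ is a diagonal sign matrix. Their eigenvalues are numbers $-\theta_j$ and eigenvalues of principal submatrices of $\Theta+W'$.

Let $|\lambda|\ge1$ and $\alpha=\sin^2(\frac12\arg\lambda)$. Then

$$|\lambda-\theta_i|^2=(1-\alpha)(|\lambda|-\theta_i)^2+\alpha(|\lambda|+\theta_i)^2\ge(1-\theta_i)^{2(1-\alpha)}(1+\theta_i)^{2\alpha}.$$

Choose $u,v>0$ with $|W|u<(I-\Theta)u$ and $|W|v<(I+\Theta)v$, and put $g_i=u_i^{1-\alpha}v_i^\alpha$. Hölder's inequality gives

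$$(|W|g)_i\le(|W|u)_i^{1-\alpha}(|W|v)_i^{\alpha}<|\lambda-\theta_i|g_i .$$

So $(\lambda I-\Theta-W')\,\mathrm{diag}(g)$ and all its principal submatrices are strictly diagonally dominant. This proves (2). Also, $\Omega+B'$ is an $H_+$-matrix, so Lemma 3.1 gives (3).

For the converses take $B'=-|B|$. Under (2), the eigenvalues of the $Z$-matrix $I+\Theta-|W|$ have positive real parts. Under (3), the $Z$-matrix $\Omega-|B|$ is a $P$-matrix. In both cases Lemma 2.1 gives (1). ∎

### B. Symmetric matrices

**Theorem 3.2** Let $A=D-B$ be symmetric positive definite and let $\Omega\le3D$. Then (2) converges globally for every $q$ if and only if $\Omega+B$ is positive definite.

*Proof.* Necessity follows from Lemma 3.1.

For sufficiency, let $Z=((\Omega+D)/2)^{1/2}$ and replace $x,A,\Omega,q$ by $Zx$, $Z^{-1}AZ^{-1}$, $Z^{-2}\Omega$, $Z^{-1}q$. We may thus assume $\Omega+D=2I$. Then $\Theta+W=I-A$, the matrix $C=2I-A=\Omega+B$ is positive definite, and $\theta_i\le\frac12$ for all $i$.

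Put $u_m=x_+^{(m)}$, $w_m=x_-^{(m)}$ and $\delta_m=u_{m+1}-u_m$. Iteration (2) reads

$$Au_m-b=-\delta_m+w_{m+1}+\Theta w_m. \tag{4}$$

Let $f(u)=\frac12u^TAu-b^Tu$. Since $u_m$ and $w_m$ have disjoint supports, (4) gives

$$V_m:=f(u_{m+1})+\tfrac12\delta_m^TC\delta_m+u_m^Tw_{m+1}=f(u_m)+u_{m+1}^T\Theta w_m. \tag{5}$$

Subtracting two consecutive instances of (4), we also get

$$s:=C\delta_{m-1}=u_{m+1}-u_{m-1}-w_{m+1}+(I-\Theta)w_m+\Theta w_{m-1}.$$

We claim that in each component, with the index omitted,

$$\theta u_{m+1}w_m\le u_{m-1}w_m+\tfrac14s^2. \tag{6}$$

Put $a=u_{m+1}-u_{m-1}$.

Case I. If $\theta\le0$ or $a\le0$, then (6) is immediate.

Case II. If $\theta>0$ and $a>0$, then $w_{m+1}=0$, so $s\ge a+(1-\theta)w_m$. Hence $\frac14s^2\ge(1-\theta)aw_m\ge\theta aw_m$, and (6) follows.

Summing (6), and using (5) and $2C-C^2=CA$, we obtain

$$V_m\le V_{m-1}-\tfrac14\delta_{m-1}^TCA\,\delta_{m-1}.$$

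The matrix $CA$ is symmetric positive definite, and $V_m\ge f(u_{m+1})$. Therefore $u_m$ is bounded and $\delta_m\to0$. By Lemma 2.3, $x^{(m)}$ is bounded. Moreover,

$$|x^{(m+1)}-x^{(m)}|\le|\Theta|\,|x^{(m)}-x^{(m-1)}|+|W|\,|\delta_{m-1}|,$$

so $x^{(m+1)}-x^{(m)}\to0$. Every limit point is thus a fixed point, and the fixed point is unique. ∎

**Corollary 3.1** If $A$ is a symmetric $H_+$-matrix, $\varrho_\Omega<1$ and $\Omega\le3D$, then (2) converges globally.

Indeed, $A$ and $\Omega+B$ are then symmetric $H_+$-matrices. The corollary goes beyond the condition $\varrho_{\min}<1$. For example, $D=I$, $b_{12}=b_{21}=0.9$ and $\Omega=\mathrm{diag}(\frac13,3)$ give $\varrho_\Omega=0.9$ and $\varrho_{\min}=0.9\sqrt3$.

### C. Periodic orbits for $M$-matrices

From now on we regard the components of (2) as nodes of a network and write $x_i(m)$ for $x_i^{(m)}$. A *linear node* with input $s$ is

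$$x(m+1)=\theta|x(m)|+s(m)+(1-\theta)R,\qquad\text{with output } x(m)_+-R. \tag{7}$$

If $g(m+1)=\theta g(m)+s(m)$ and $|g|<R$, then $x=R+g$ solves (7) with output $g$. For $\theta=0$ the node is a unit delay.

**Theorem 3.3** In each of the following cases there are an $M$-matrix $A$, a vector $q$ with a strictly complementary solution, and a parameter $\Omega$ with the stated properties.

(1) For any $0<\beta\le\frac12$: $|\theta_i|\le\beta$ for all $i$, $\varrho_D=\varrho_\Omega<1$, and (2) has an orbit of period 5.

(2) For any $0<\varepsilon<1$: $\varrho_D=\varrho_\Omega<\varepsilon$, $\varrho_{\min}<1+\varepsilon$, and (2) has a nonconstant periodic orbit.

*Proof.* Let $0<\beta<1$ and let $p\ge5$ be odd. Let $\Pi(m)$ equal 1 if $p\mid m$ and 0 otherwise. For $\theta=\pm\beta$ put $g_{\theta,0}=\Pi$, and let $g_{\theta,j}$ be the $p$-periodic solution of

$$g_{\theta,j}(m+1)=\theta g_{\theta,j}(m)+g_{\theta,j-1}(m).$$

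Then

$$g_{\theta,K}(m)=\frac1p\sum_{\zeta^p=1}\frac{\zeta^m}{(\zeta-\theta)^K},$$

and its mean is $\bar g_\theta=(1-\theta)^{-K}/p>0$.

Among the roots $\zeta\ne1$, those nearest to $\theta$ are $\zeta_\theta$ and its conjugate, where $\zeta_\beta=\exp(2\pi\mathrm i/p)$ and $\zeta_{-\beta}=-\exp(\pi\mathrm i/p)$. Both are primitive. Put $\mu_\theta=|\zeta_\theta-\theta|$. By Dirichlet's approximation theorem, $((\zeta_\theta-\theta)/\mu_\theta)^K\to1$ for both signs along some sequence $K\to\infty$. Along it,

$$\mu_\theta^K\,(g_{\theta,K}(m)-\bar g_\theta)\to\tfrac2p\,\mathrm{Re}\,\zeta_\theta^m .$$

Put $\tau_\theta=\bar g_\theta+\mu_\theta^{-K}(1+\cos\frac{2\pi}p)/p>0$. For large $K$ in the sequence,

$$(g_{\theta,K}-\tau_\theta)_+=\gamma_\theta\Pi,\qquad\text{where}\quad \mu_\theta^K\gamma_\theta\to(1-\cos\tfrac{2\pi}p)/p>0 .$$

Now arrange $n=2K+p$ nodes in a ring, each receiving the output $s$ of its predecessor:

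- $K$ linear nodes with $\theta=\beta$;
- a node $x(m+1)=s(m)-\tau_\beta$ with output $x_+/\gamma_\beta$;
- $K$ linear nodes with $\theta=-\beta$;
- a node $x(m+1)=s(m)-\tau_{-\beta}$ with output $x_+/\gamma_{-\beta}$;
- $p-2$ unit delays.

Take $R$ larger than all $|g_{\theta,j}(m)|$ with $0\le j\le K$. If $\Pi$ enters the first node, it returns delayed by $p$ steps, hence unchanged. This gives an orbit of minimal period $p$. Setting all outputs to zero gives a fixed point whose components are $R$ and $-\tau_{\pm\beta}$, all nonzero.

The matrix $W\ge0$ is a weighted cycle whose weights have product $(\gamma_\beta\gamma_{-\beta})^{-1}$. By (3), as $K\to\infty$ along the sequence,

$$\varrho_D=\varrho_\Omega\to\Big(\frac{\mu_\beta\mu_{-\beta}}{1-\beta^2}\Big)^{1/2},\qquad \varrho_{\min}\to\frac{(\mu_\beta\mu_{-\beta})^{1/2}}{1-\beta}.$$

For $p=5$ we have $(\mu_\beta\mu_{-\beta})^2=(1+\beta^2)^2-\sqrt5\beta(1+\beta^2)+\beta^2$. This is less than $(1-\beta^2)^2$ when $\sqrt5\beta<1+\beta^2$, which holds for $\beta\le\frac12$. So (1) follows.

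As $p\to\infty$, the two limits tend to $((1-\beta)/(1+\beta))^{1/2}$ and 1. Choosing first $\beta$ near 1, then $p$, and then $K$ proves (2). ∎

### D. Undecidability

**Theorem 3.4** Fix $\varepsilon>0$. No algorithm decides whether (2) converges globally for given rational $A,q,\Omega$ of arbitrary order. This remains true when the input is known to satisfy all of the following:

(1) $A$ is an $H_+$-matrix and $\varrho_\Omega<1$;

(2) $(1+\varepsilon)^{-1}D\le\Omega\le(1+\varepsilon)D$, and hence $\varrho_{\min}<1+\varepsilon$;

(3) the solution is strictly complementary.

We assemble the instances from parts without feedback.

**Definition 3.1** A *block* has inputs $s_a$ and nodes $x_1,x_2,\dots$, finitely many of each, that obey

$$x_i(m+1)=\theta_i|x_i(m)|+\sum_{j<i}w_{ij}x_j(m)_++\sum_av_{ia}s_a(m)+b_i,\qquad|\theta_i|<1 .$$

Its outputs are affine functions of the $x_j(m)_+$ and $s_a(m)$. The two *costs* of node $i$ are defined recursively by

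$$c_i^\pm=(1\mp\theta_i)^{-1}\Big(\sum_{j<i}|w_{ij}|c_j^\pm+\sum_a|v_{ia}|\Big).$$

An output with coefficients $o_j$ and $o_a'$ has costs $\sum_j|o_j|c_j^\pm+\sum_a|o_a'|$. The costs $c^\pm$ of the block are the maxima over its outputs.

A *signal* is a bounded sequence on $\mathbb Z$. By Lemma 2.3, input signals determine unique node signals. A block is *regular* if zero inputs produce zero outputs and nonzero node values. Regularity is preserved by composition. Costs are submultiplicative under composition and subadditive under addition.

Let $t$ denote the delay operator, $(ts)(m)=s(m-1)$. If $R$ exceeds the supremum of $|t(1-\theta t)^{-1}s|$, the linear node (7) outputs $t(1-\theta t)^{-1}s$. It is regular, and its costs $(1\mp\theta)^{-1}$ do not depend on $R$. A *rectifier* $x(m+1)=s(m)-\eta$ with $\eta>0$ and output $x_+$ is regular and has costs 1. Formulas involving finitely many later values are evaluated with a fixed delay by inserting unit delays.

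Fix an integer $K\ge1$ and a rational $Y>0$. A scalar or vector signal is *sparse* if any two times at which it is nonzero differ by more than $2K$. In the next two lemmas, $R=2^KY+1$ suffices for all linear nodes.

**Lemma 3.2** There is a regular block with all $\theta_i=0$ and costs at most $1+12K$ that maps every $[0,Y]^3$-valued signal $y$ to a sparse $[0,Y]^3$-valued signal. If $y$ is sparse, the output is $t^{2K+1}(y-e)_+$.

*Proof.* With delay $2K+1$, compute for $i=1,2,3$

$$\Big(y_i(m)-1-\sum_{0<|j|\le2K}e^Ty(m+j)\Big)_+ .$$

If this vector were nonzero at times $m$ and $m'$ with $0<|m-m'|\le2K$, we would have $e^Ty(m)>e^Ty(m')>e^Ty(m)$. The other claims are immediate. ∎

**Lemma 3.3** Let $0<\beta\le\frac12$ and $\theta=\pm\beta$, and suppose that $j_0=K\beta/(1+\beta)$ is an even integer. There is a regular block with all $\theta_i\in\{0,\theta\}$ that maps every sparse $[0,Y]$-valued signal $s$ to $(s-1)_+$ with a fixed delay. Its output is a positive multiple of the output of one rectifier, and

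$$c^\pm\le(2K+1)^2(K+1)\left(\frac{1+\beta^2}{(1+\beta)(1\mp\theta)}\right)^K. \tag{8}$$

*Proof.* Applying $1-\theta^2t^2$ and then a linear node computes $t(1+\theta t)$ at costs $(1+\beta^2)/(1\mp\theta)$. Hence $K$ such stages compute, up to a delay, $v=(1+\theta t)^Ks$.

Put $h_j=\binom Kj\theta^j$ and $H=h_{j_0}>0$. The sequence $|h_j|$ is log-concave, and

$$\frac{|h_{j_0-1}|}{H}=\frac{K-j_0}{K-j_0+1},\qquad\frac{|h_{j_0+1}|}{H}=\frac{j_0}{j_0+1}.$$

Therefore

$$|h_j|\le\frac{K}{K+1}H\quad(j\ne j_0),\qquad H\ge\frac{(1+\beta)^K}{K+1}.$$

Two layers of rectifiers now compute, up to a delay,

$$\psi(m)=\frac1H\Big(v(m)-H-(K+1)\sum_{0<|j|\le K}\Big(v(m+j)-v(m)-\frac H{K+1}\Big)_+\Big)_+ .$$

This step has costs $(1+4K(K+1))/H=(2K+1)^2/H$, which gives (8).

It remains to evaluate $\psi$. Suppose that $s(\tau)=a>0$. By sparsity, $v(\tau+j)=ah_j$ for $0\le j\le K$, and $v$ vanishes on the rest of $[\tau-K,\tau+2K]$.

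Case I. If $m=\tau+j_0$, the inner sum vanishes and $\psi(m)=(a-1)_+$.

Case II. If $m$ is another point of $[\tau,\tau+K]$, consider the term with $m+j=\tau+j_0$. After multiplication by $K+1$ it is at least $aH-H$. The outer argument is then at most $v(m)-aH\le0$, so $\psi(m)=0$.

Case III. If $m$ lies in no such interval, then $v(m)=0$ and $\psi(m)=0$.

Thus $\psi=t^{j_0}(s-1)_+$. ∎

**Lemma 3.4** From a Turing machine one can construct a rational $Y$, a continuous map $F:R_+^3\to[0,Y]^3$ with $F(0)=0$, and a regular rational block with all $\theta_i=0$, such that:

(1) for inputs $y(m)\in R^3_+$, the output at time $m+2$ is $F(y(m))$, whatever the initial node values;

(2) if the machine has no immortal configuration, the only two-sided orbit of $G=(F-3e)_+$ is zero;

(3) otherwise $G$ has a two-sided orbit whose third component is identically 1.

*Proof.* We may assume that the machine has at least one instruction. Number its states by positive integers and its symbols by $0,\dots,g-1$. Put

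$$\phi_s(\xi)=\frac{2s+1+\xi}{2g+1},\qquad I_s=\phi_s([0,1]).$$

The $I_s$ are disjoint closed subintervals of $(0,1)$. The *word* of $\xi\in[0,1]$ is $s$ followed by the word of $\phi_s^{-1}(\xi)$ if $\xi\in I_s$, and is empty if there is no such $s$. Every infinite word occurs.

For each instruction $(i,s)\mapsto(\hat i,\hat s,\text{move})$ and each symbol $s'$, form the box $X_a=(i+I_{s'})\times I_s$ and the affine map

$$f_a(i+\xi,\zeta)=\begin{cases}\big(\hat i+\phi_{\hat s}(\xi),\ \phi_s^{-1}(\zeta)\big)&\text{for a right move},\\ \big(\hat i+\phi_{s'}^{-1}(\xi),\ \phi_{s'}\phi_{\hat s}\phi_s^{-1}(\zeta)\big)&\text{for a left move}.\end{cases}$$

The boxes are disjoint, so the $f_a$ define a continuous map $f:X\to R_+^2$ on their union $X$. On the state and the two words, $f$ performs one step of the machine. Here $\xi$ encodes the tape to the left of the head, and $\zeta$ encodes the rest.

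An immortal configuration therefore gives an infinite orbit in $X$. Conversely, along an infinite orbit in $X$ neither word is ever empty, so extending any finite word arbitrarily gives an immortal configuration.

For $y=(u,c)\in R^2_+\times R_+$ define

$$\Delta_a(y)=(1-c)_++\mathrm{dist}_1(u,X_a),\qquad\Delta=\min_a\Delta_a,$$

$$F(y)=\sum_a\big((f_a(u),1)+3e-\Lambda\Delta_a(y)e\big)_+ ,$$

where $\mathrm{dist}_1$ is the $\ell_1$-distance. Choose rational constants as follows:

- $\delta\in(0,1)$ is less than half the distance between any two boxes;
- $Y\ge4$ bounds the components of $(f_a,1)+3e$ on $X_a$ for every $a$;
- $L$ bounds the absolute values of the entries of the linear parts of all $f_a$, and $\Lambda>L+Y/\delta$.

The arguments in the $a$-th summand are at most $Y$, and they are negative when $\Delta_a\ge\delta$. Hence at most one summand is nonzero, $0\le F\le Ye$, and $F(0)=0$.

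Each $\Delta_a$ is a sum of five positive parts of affine functions, and $u_i=(u_i+1)_+-1$ for $u_i\geq 0$. So two layers of nodes with $\theta_i=0$ compute $F$. At $y=0$ no node vanishes, because the endpoints of the boxes are positive and $\Delta_a(0)>\delta$. This proves (1) and regularity.

If $\Delta(y)=0$, then $G(y)=(f(u),1)$. By compactness, an infinite orbit of $f$ in $X$ yields a two-sided one. This proves (3).

If $G(y)\ne0$, then $\Delta(y)<\delta$ and the third component of $G(y)$ is $(1-\Lambda\Delta(y))_+$. Consequently

$$\Delta(G(y))\ge\min\{1,\Lambda\Delta(y)\}.$$

Let $y(m)$ be a two-sided orbit of $G$ with $y(m_0)\ne0$. Since $G(0)=0$, all earlier points are nonzero. Thus $\Lambda\Delta(y(m-1))\le\Delta(y(m))<\delta$ for $m<m_0$, and $\Delta(y(m))\to0$ as $m\to-\infty$. The orbit is bounded, so it has a limit point $\bar y$ as $m\to-\infty$. By continuity, $\Delta(G^j(\bar y))=0$ for all $j\ge0$. Hence $f$ has an infinite orbit in $X$, which proves (2). ∎

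*Proof of Theorem 3.4.* Choose a rational $\beta\in(0,\frac12]$ with $(1+\beta)/(1-\beta)\le1+\varepsilon$. Given a Turing machine, compose the following blocks in order:

1. the block of Lemma 3.4;
2. the block of Lemma 3.2;
3. in each of the three channels, the block of Lemma 3.3 with $\theta=\beta$;
4. in each channel, the block of Lemma 3.3 with $\theta=-\beta$.

Let $c_F$ bound the costs of the first block; it does not depend on $K$. The chain has costs

$$c^\pm\le c_F(1+12K)(2K+1)^4(K+1)^2\gamma^K,\qquad\gamma=\frac{(1+\beta^2)^2}{(1+\beta)^2(1-\beta^2)} .$$

The denominator of $\gamma$ exceeds the numerator by $2\beta(1-\beta-\beta^2-\beta^3)>0$. We can therefore compute a $K$, admissible in Lemma 3.3, for which both costs are less than 1.

Feed the three outputs $y$ back to the three inputs. This gives a rational recursion (2) with $w_{ii}=0$ and $\theta_i\in\{0,\pm\beta\}$, so condition (2) of the theorem will follow once $\varrho_D<1$ is known.

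*Spectral radii.* Suppose that $(I\mp\Theta)^{-1}|W|$ has an eigenvector $\xi\ge0$ with eigenvalue at least 1. Let $\nu$ be the maximum of $\xi_j/H$ over the three final rectifiers. Induction along the chain gives $\xi_i\le\nu c_i^\pm$ for every node. Hence $\nu\le c^\pm\nu$, so $\nu=0$ and $\xi=0$, a contradiction. By (3), $\varrho_D<1$ and $\varrho_\Omega<1$.

The response of the chain to zero input is the fixed point $x^*$. By regularity it has no zero component, so the solution is strictly complementary.

*Boundedness.* For any initial vector we have $y(m)\ge0$. So the output of the first block lies in $[0,Y]^3$ from time 2 on. By Lemma 2.3, all nodes of the later blocks are bounded. Then $y$ is bounded, and so are the nodes of the first block. Thus every forward orbit is bounded.

*Two-sided orbits.* Consider a bounded two-sided orbit of (2). The output of the second block is sparse, so $y$ is sparse by Lemma 3.3. Since $F(0)=0$, the signal $F(y)$ is sparse too. Each of the last three blocks therefore subtracts 1 and takes the positive part. If $T>2K$ is the total delay, then

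$$y(m+T)=G(y(m))\qquad(m\in\mathbb Z). \tag{9}$$

Conversely, the chain reproduces every sparse nonnegative signal satisfying (9). Such a signal therefore comes from a two-sided orbit of (2).

Case I. The machine has no immortal configuration. By (9) and Lemma 3.4(2), $y=0$ on every bounded two-sided orbit, so the constant $x^*$ is the only such orbit. Every limit point of a bounded forward orbit lies on a bounded two-sided orbit, by a diagonal argument. Hence (2) converges globally.

Case II. The machine has an immortal configuration. Place the orbit from Lemma 3.4(3) at the multiples of $T$, and put $y=0$ at all other times. This signal is sparse and satisfies (9). Its third component takes the values 0 and 1 infinitely often, and it is a positive multiple of a component of $z^{(m)}$. So (2) does not converge globally.

The theorem now follows from Lemma 2.2. ∎

With two processors the same obstruction appears at the standard parameter $\Omega_2=D\Omega_1$.

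**Theorem 3.5** Global convergence of Method 2.1 is undecidable for rational data of arbitrary order with $l=2$, $\Omega_1=\Omega_2=I$, a unit triangular matrix $A$, two $H$-splittings, and weighting matrices with entries 0 and 1. These data satisfy all hypotheses of [1, Theorem 3.1].

*Proof.* Take $A=I-W$, $q=-2b$, $M_k=I-2L_k$ and $N_k=W-2L_k$. Step 2 of Method 2.1 becomes

$$x^{(m,k)}=Wx_+^{(m)}+b+L_k(x^{(m,k)}-x^{(m)}).$$

Use the preceding network with $K=1$, but replace its last two blocks by stages $k=1,2$ of the following kind. For each channel, with input $s$, stage $k$ has two nodes $i$ and $j$. The first obeys $x_i(m+1)=s(m)+1$. For the second, row $j$ of $W$ is zero, $b_j=-1$ and $(L_k)_{ji}=1$. The output is $(x_j)_+$, and $L_k$ has no other nonzero entries.

Let $E_1$ select the three second nodes of stage 1, and put $E_2=I-E_1$. In both stages we then have

$$x_j(m+1)=x_i(m+1)-x_i(m)-1=s(m)-s(m-1)-1,$$

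while all other nodes follow (2) with $\Theta=0$. Each stage thus maps a sparse nonnegative signal $s$ to $t(s-1)_+$. The arguments on boundedness and two-sided orbits apply unchanged, with $T=7$. Hence the method converges globally exactly when the machine has no immortal configuration.

The graph of $|W|+L_k$ is acyclic, since the loop is cut at the other stage. So $\langle M_k\rangle-|N_k|=I-|W|-4L_k$ is an $M$-matrix, and $A$ is unit triangular after renumbering. Finally, the parameter condition of [1, Theorem 3.1] is

$$\Omega_2e>D\Omega_1e-D_k^{-1}(\langle M_k\rangle-|N_k|)D_ke$$

for the positive diagonal $D_k$ that make $(\langle M_k\rangle-|N_k|)D_k$ strictly diagonally dominant. It holds because $\Omega_2=D\Omega_1$. ∎

**Remark:** 1. By Theorem 3.1, the instances of Theorem 3.4 have stable linear pieces, no 2-cycles and a locally attracting solution. By Lemma 2.4, they can be made strictly diagonally dominant and made to satisfy the parameter inequality of [1, Corollary 3.3].

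2. Multiplying $A$, $q$ and $\Omega$ on the left by $\Omega^{-1}$ does not change (2). Theorems 3.3 and 3.4 therefore also apply to the modulus-based Jacobi method of [3] with $\Omega=I$.

3. For $\varepsilon\le2$, every symmetric instance satisfying the conditions of Theorem 3.4 converges globally, by Corollary 3.1. Without symmetry, every algorithmically checkable sufficient condition misses some convergent instance of that class.

4. Machines with immortal configurations give counterexamples to [1, Theorem 3.1] through Theorem 3.5. The faulty step in [1] is the identity $\rho(\sum_kE_kT_k)=\rho(\sum_kE_kD_k^{-1}T_kD_k)$ for the local error bounds $T_k$. It is valid when the $D_k$ coincide, but not in general.

## IV. CONCLUSION

For the Jacobi case of the GMSM method, two separate diagonal scalings suffice for local convergence to strictly complementary solutions. They suffice for global convergence when $A$ is symmetric and $\Omega\le3D$. For general $H_+$-matrices the bound $\varrho_{\min}<1$ is sharp, and global convergence is undecidable arbitrarily close to it.

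Two questions remain open. The matrices in Theorem 3.4 have off-diagonal entries of both signs and unbounded order, and we do not know whether undecidability persists for $M$-matrices or for a fixed order. We also do not know whether the restriction $\Omega\le3D$ can be removed from Theorem 3.2.

## REFERENCES

[1] Q. Xue, A. Wang, "The general modulus-based synchronous multi-splitting iteration method for linear complementarity problems of $H_+$-matrices".

[2] R. W. Cottle, J.-S. Pang, R. E. Stone, "The Linear Complementarity Problem". Academic Press, San Diego, 1992.

[3] Z.-Z. Bai, "Modulus-based matrix splitting iteration methods for linear complementarity problems". Numerical Linear Algebra with Applications, 2010, 17: 917-933.

[4] Z.-Z. Bai, L.-L. Zhang, "Modulus-based synchronous multisplitting iteration methods for linear complementarity problems". Numerical Linear Algebra with Applications, 2013, 20: 425-439.

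[5] D. P. O'Leary, R. E. White, "Multi-splittings of matrices and parallel solution of linear systems". SIAM Journal on Algebraic and Discrete Methods, 1985, 6: 630-640.

[6] L.-L. Zhang, Z.-R. Ren, "Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems". Applied Mathematics Letters, 2013, 26: 638-642.

[7] W. Li, "A general modulus-based matrix splitting method for linear complementarity problems of H-matrices". Applied Mathematics Letters, 2013, 26: 1159-1164.

[8] B. Kumar, A. K. S. Sengar, Deepmala, "Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review". arXiv:2611.23948, 2026.

[9] J. F. C. Kingman, "A convexity property of positive matrices". Quarterly Journal of Mathematics, 1961, 12: 283-284.

[10] O. L. Mangasarian, "Solution of symmetric linear complementarity problems by iterative methods". Journal of Optimization Theory and Applications, 1977, 22: 465-485.

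[11] C. M. Marcus, R. M. Westervelt, "Dynamics of iterated-map neural networks". Physical Review A, 1989, 40: 501-504.

[12] W. P. Heath, J. Carrasco, M. de la Sen, "Second-order counterexamples to the discrete-time Kalman conjecture". Automatica, 2015, 60: 140-144.

[13] "A counterexample to a conjecture on the global exponential stability of linear-threshold networks". arXiv:2612.10134, 2026.

[14] V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable". Journal of Computer and System Sciences, 2001, 62: 442-462.

[15] B. Baeumer, C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes". arXiv:2612.04766, 2026.

[16] O. Bournez, J. Cohen, A. Wurm, "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification". arXiv:2611.02840, 2026.

[17] P. K. Hooper, "The undecidability of the Turing machine immortality problem". Journal of Symbolic Logic, 1966, 31: 219-234.

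[18] P. Koiran, M. Cosnard, M. Garzon, "Computability with low-dimensional dynamical systems". Theoretical Computer Science, 1994, 132: 113-128.

[19] A. Berman, R. J. Plemmons, "Nonnegative Matrices in the Mathematical Sciences". SIAM, Philadelphia, 1994.
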